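\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\STC}{\mathrm{STC}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\prt}{\mathrm{part}}
\newcommand{\lock}{\mathrm{lock}}
\newcommand{\exh}{\mathrm{exh}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\dry}{\mathrm{dry}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}

\title{Exact mixed-integer reformulation of the control-input model\\ for water exchange networks in Eco-Industrial Parks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
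Eco-Industrial Parks save freshwater by letting enterprises reuse each other's wastewater. In the control-input model of Aussel, Cao Van and Salas, a designer chooses the network and each enterprise chooses its inlet fluxes. Their main theorem expresses the optimal discharge of this Single-Leader Multi-Follower game as a limit, as $\eps\to0$, of values of mixed-integer linear programs. We show that these programs miss an equilibrium condition, and that the theorem fails for a park of three enterprises. We then prove a corrected and stronger result. For $n$ enterprises, the optimal discharge is exactly the value of one explicit mixed-integer linear program with $O(n\log n)$ binary variables. The error of the corrected $\eps$-programs is linear in $\eps$ below an explicit threshold, whose exponent is optimal up to a constant factor. This gives a finite test for the existence of an optimal design. We also show that the best approximation ratio reachable in polynomial time is $\Theta(n)$ unless $\mathrm{P}=\mathrm{NP}$, and that no such reformulation extends to enterprises with arbitrarily many processes unless $\mathrm{NP}=\mathrm{coNP}$.
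\end{abstract}

\textbf{Keywords} Single-Leader-Multi-Follower game; Eco-industrial park; mixed integer programming; exact reformulation; computational complexity

\textbf{Mathematics Subject Classification (2020)} 90C11; 91A65; 90C60; 90C90

\section{Introduction}

Water that is too polluted for one industrial process is often clean enough for another. An \emph{Eco-Industrial Park} (EIP) takes advantage of this by connecting neighbouring enterprises, so that the park buys less freshwater and discharges less wastewater. The enterprises remain independent. A design is therefore useful only if each of them gains by joining and has no reason to depart from the planned operation.

Much of the literature treats the design as a multi-objective problem; see \cite{Boix} for a survey. Unilateral deviations are taken into account by the game-theoretic approach of Ramos et al.\ \cite{Ramos}. There, the designer leads a Single-Leader Multi-Follower (SLMF) game, and the enterprises play a generalized Nash game. Salas et al.\ \cite{Blind} developed this approach into the \emph{blind-input} model, where enterprises control their outlets and a contract guarantees them a relative gain.

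In the \emph{control-input} model of Aussel, Cao Van and Salas \cite{ACS}, the enterprises control their inlets instead. The cost of an enterprise then jumps when it starts to accept wastewater. For this reason, the reformulations known for linear or convex followers \cite{AES,ASS,Buchheim} do not apply directly. The method of \cite{ACS} is to introduce a family $\cA_\eps$ of mixed-integer linear programs (MILPs). Its main results \cite[Theorems 4 and 5, Corollary 6]{ACS} state that the solutions of $\cA_\eps$ are equilibria, that their values tend to the designer's optimal value $Z$ as $\eps\to0$, and that an optimal design exists exactly when these values are eventually constant. The authors point out that it is not known how small $\eps$ must be. They also ask whether the method extends to enterprises with several processes.

In the present work we correct these results and remove the passage to the limit. A correction is needed because $\cA_\eps$ does not stop an enterprise from moving its demand to a cleaner supplier. In Section \ref{sec:counter} we give a park of three enterprises, with the prices of \cite{ACS}, whose only optimal flux for $\cA_\eps$ is not an equilibrium and has a value smaller than $Z$. Our results are the following.
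\begin{enumerate}
\item We characterize the fluxes that the designer can implement (Lemma \ref{lem:char}). This leads to MILPs $\cM_\eps$ all of whose feasible points, optimal or not, are valid designs.
\item For integer data bounded by $H$, the value of $\cM_\eps$ is $Z+\lambda\eps$, with a constant $\lambda\ge0$, whenever $0<\eps\le(5H)^{-20n}$. Moreover, $Z$ is the value of a single MILP of polynomial size, even if no optimal design exists (Theorem \ref{thm:main}). Comparing two values decides whether an optimal design exists (Corollary \ref{cor:exist}). The constant $20$ cannot be replaced by any constant smaller than $1$ (Proposition \ref{prop:sharp}).
\item Building no network at all approximates $Z$ within a factor $n$, and approximating $Z$ within $n/8$ is NP-hard (Theorem \ref{thm:approx}).
\item In the direct extension of the model to enterprises with several processes, no such reformulation can be computed in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$ (Theorem \ref{thm:multi}).
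\end{enumerate}

Several tools come from earlier work. The comparison between active and passive operation is that of \cite[Lemmas 1 and 2]{ACS}. K\"oppe, Queyranne and Ryan \cite{KQR} handled unattained infima, for bilevel programs with an integer follower, by splitting the feasible set into partially open polyhedra and bounding denominators. We use the same idea. Similar determinant estimates give the big-M constants of Buchheim \cite{Buchheim}. The logarithmic encoding of disjunctions is standard; see \cite{VN}.

Section \ref{sec:model} recalls the model, and Section \ref{sec:reduction} builds and proves the reformulation. Section \ref{sec:limits} contains the two complexity results. Numerical examples, including the counterexample, are given in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes.

\section{The Control-Input model}\label{sec:model}

\subsection{Problem statement}

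We use the model of \cite[Section 2]{ACS} with shorter notation. The enterprises are indexed by $I=\{1,\dots,n\}$, where $n\ge2$. Enterprise $i$ generates a pollutant load $M_i>0$. Its maximal inlet concentration is $a_i=C_{i,\mathrm{in}}$ and its outlet concentration is $b_i=C_{i,\mathrm{out}}$, with $0\le a_i<b_i$. The unit prices are $c$ for freshwater, $\beta\ge0$ for discharge and $\gamma$ for the use of a connection, with $c>\gamma\ge0$. We set
\begin{equation}\label{eq:constants}
q_i=\frac{M_i}{b_i},\quad Q_i=\frac{M_i}{b_i-a_i},\quad \Delta_i=Q_i-q_i,\quad L_i=a_iQ_i=b_i\Delta_i,\quad \theta_i=\frac{c+\beta}{c-\gamma}\,\Delta_i .
\end{equation}
An enterprise can also be specified by any triple $(b_i,q_i,Q_i)$ with $b_i>0$ and $0<q_i\le Q_i$, through $M_i=b_iq_i$ and $a_i=b_i\Delta_i/Q_i$.

For $k\ne i$, let $F_{k,i}\ge0$ be the flux from $k$ to $i$. We call $k$ a \emph{supplier} of $i$ if $F_{k,i}>0$. The wastewater received by $i$, the wastewater it sends to other enterprises, and its inlet load are
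\[
u_i=\sum_{k\neq i}F_{k,i},\qquad v_i=\sum_{j\ne i}F_{i,j},\qquad \ell_i=\sum_{k\ne i}b_kF_{k,i}.
\]
Enterprise $i$ is \emph{active} if $u_i>0$, and \emph{passive} otherwise. Passive enterprises are called stand-alone or semi-stand-alone in \cite{ACS}. The mass balances of the model fix the water throughput of $i$ at
\[
T_i=Q_i\ \text{ if $i$ is active},\qquad T_i=q_i\ \text{ if $i$ is passive}.
\]
Hence $i$ buys $z_i=T_i-u_i$ units of freshwater and discharges $F_{i,0}=T_i-v_i$ units.

\subsection{Enterprises' problem}

We normalize the time horizon to one. The cost of enterprise $i$ is then
\begin{equation}\label{eq:cost}
\Cost_i(F)=cz_i+\gamma(u_i+v_i)+\beta F_{i,0}=(c+\beta)T_i-(c-\gamma)u_i-(\beta-\gamma)v_i ,
\end{equation}
and its stand-alone cost is $\STC_i=(c+\beta)q_i$. Let $E$ be a set of connections $(k,i)$ between distinct enterprises. Given the other fluxes, enterprise $i$ chooses $F_i=(F_{k,i})_{k\ne i}\ge0$, with $F_{k,i}=0$ for $(k,i)\notin E$, so as to minimize \eqref{eq:cost} subject to
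\begin{equation}\label{eq:physical}
u_i\le T_i,\qquad v_i\le T_i,\qquad \ell_i\le L_i .
\end{equation}
This is problem (2.10) of \cite{ACS} after eliminating $z_i$. It allows a deviating enterprise to ask a supplier for more water than the supplier has. Since one may wish to forbid this, we treat two rules at once:
\begin{itemize}
\item under \emph{free withdrawal}, the problem of $i$ is as just stated;
\item under \emph{limited withdrawal}, it also contains the constraints $v_k\le T_k$ for all $(k,i)\in E$.
\end{itemize}
We call $k$ \emph{exhausted} if withdrawal is limited and $v_k=T_k$. Under free withdrawal no enterprise is exhausted. Unless a rule is named, every statement below holds for both. A flux $F$ is an \emph{equilibrium} for $E$ if each $F_i$ solves the problem of enterprise $i$.

\subsection{Designer's problem}

Fix $\alpha\in(0,1)$. The designer chooses a set $I'\subset I$ of participants, a set $E$ of connections between participants, and an equilibrium $F$ for $E$ that respects the contracts
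\begin{equation}\label{eq:contract}
\Cost_i(F)\le\alpha\,\STC_i,\qquad\forall i\in I'.
\end{equation}
We call $F$ \emph{implementable} if it arises from such a choice. The zero flux is implementable, with $I'=\emptyset$. The designer's problem, (2.20) in \cite{ACS}, is to find
\begin{equation}\label{eq:designer}
Z=\inf\{F_0(F)\ :\ F\text{ is implementable}\},\qquad\text{where}\quad F_0(F)=\sum_{i\in I}F_{i,0}=\sum_{i\in I}z_i .
\end{equation}

All our examples and hardness results use the prices and the contract of the case study in \cite{ACS}. In cents, these \emph{reference prices} are $(c,\beta,\gamma)=(13,22,1)$, with $\alpha=19/20$. They give $\theta_i=\frac{35}{12}\Delta_i$, and the contract of $i$ becomes
\begin{equation}\label{eq:refcontract}
12u_i+21v_i\ge35(T_i-q_i)+\tfrac74q_i .
\end{equation}

\section{Exact Mixed-Integer programming reduction}\label{sec:reduction}

We first describe the implementable fluxes without reference to the network or to deviations. We then encode this description by binary variables, with a margin $\eps$ in the strict inequalities. Finally, we determine how the optimal value depends on the margin.

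\subsection{Characterization of implementable fluxes}

An active enterprise can deviate in two ways. It can become passive, or it can stay active and change its mixture. Conditions (c) and (d) below exclude these two deviations.

\begin{lemma}[Implementation lemma]\label{lem:char}
A flux $F\ge0$ is implementable if and only if the following hold for every $i\in I$.
\begin{enumerate}
\item[(a)] The inequalities \eqref{eq:physical} are satisfied.
\item[(b)] If $u_i+v_i>0$, then $\Cost_i(F)\le\alpha\,\STC_i$.
\item[(c)] If $i$ is active, then $u_i\ge\theta_i$ or $v_i>q_i$.
\item[(d)] If $i$ is active, then at least one of the following holds:
\begin{enumerate}
\item[(d1)] $u_i=Q_i$;
\item[(d2)] $\ell_i=L_i$, and there is $\tau\in\{b_1,\dots,b_n\}$ such that every supplier $k$ of $i$ has $b_k\le\tau$, with equality if $k$ is not exhausted;
\item[(d3)] every supplier of $i$ is exhausted.
\end{enumerate}
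\end{enumerate}
In that case $F$ is implemented by $I'=\{i:u_i+v_i>0\}$ and $E=\{(k,i):F_{k,i}>0\}$.
\end{lemma}

\begin{proof}
A deviation of $i$ changes neither $v_i$ nor $T_k$ for $k\ne i$. By \eqref{eq:cost}, an active enterprise that becomes passive changes its cost by $(c-\gamma)(u_i-\theta_i)$. When (a) holds for all enterprises, this move is feasible exactly if $v_i\le q_i$. So (c) says that this move is infeasible or unprofitable. A deviation that keeps $i$ active is profitable exactly if it increases $u_i$.

Let $F$ be implementable. Conditions (a) and (b) are immediate, and (c) follows from the above. Let $i$ be active, and suppose that (d1) and (d3) fail. Let $j$ be a supplier of $i$ with the largest concentration, put $\tau=b_j$, and let $k$ be any supplier of $i$ that is not exhausted. If $\ell_i<L_i$, then $i$ can slightly increase $F_{k,i}$, which is profitable. Hence $\ell_i=L_i$. If $b_k<\tau$, then for small $t>0$ it can add $t$ to $F_{k,i}$ and subtract $tb_k/\tau$ from $F_{j,i}$. This preserves $\ell_i$ and increases $u_i$, which is again profitable. Hence $b_k=\tau$, and (d2) holds.

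Conversely, assume (a)--(d), and take $I'$ and $E$ as in the statement. Each $F_i$ is feasible, and the contracts hold. A passive enterprise has no inlet connection, so it cannot deviate. By (c), it remains to consider an active enterprise $i$ and a feasible deviation $F_i'\neq0$, and to show that $u_i'\le u_i$.

In case (d1) this is clear. Note that $F'_{k,i}=0$ unless $k$ is a supplier of $i$ in $F$, and that $F'_{k,i}\le F_{k,i}$ if $k$ is exhausted. This settles case (d3). In case (d2), summing over the suppliers of $i$, we get
\[
\tau(u_i'-u_i)=(\ell_i'-L_i)+\sum_k(\tau-b_k)(F'_{k,i}-F_{k,i})\le0,
\]
since every term on the right is nonpositive. Thus $F$ is an equilibrium for $E$.
\end{proof}

The program $\cA_\eps$ of \cite{ACS} minimizes the discharge under a big-M encoding of (a), (b) and (c), with $v_i\ge q_i+\eps$ in place of $v_i>q_i$. It contains no counterpart of (d).

\subsection{Construction of the mixed-integer problems}

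For each $i\in I$ we introduce four binary variables $y_{i,\act}$, $y_{i,\prt}$, $y_{i,\lock}$ and $y_{i,\exh}$. They certify, respectively, that $i$ is active, that it participates, that $v_i>q_i$, and that it is exhausted. Under free withdrawal we fix $y_{i,\exh}=0$.

Each enterprise also receives a \emph{mode} $\mu\in I\cup\{\full,\dry\}$. Mode $\full$ stands for (d1), mode $j\in I$ for (d2) with $\tau=b_j$, and mode $\dry$ for (d3). Let $d=\lceil\log_2(n+2)\rceil$, and give the modes distinct codes $\mathrm{code}(\mu)\in\{0,1\}^d$. We use continuous variables $x_{i,\mu}$ and a binary vector $\xi_i\in\{0,1\}^d$, subject to
\begin{equation}\label{eq:modes}
x_{i,\mu}\ge0,\qquad \sum_\mu x_{i,\mu}=1,\qquad \sum_\mu x_{i,\mu}\,\mathrm{code}(\mu)=\xi_i .
\end{equation}
Since $\xi_i$ is an extreme point of $[0,1]^d$, one of the $x_{i,\mu}$ equals $1$ and the others vanish. We call a triple $\sigma=(y,\xi,x)$ satisfying these requirements a \emph{pattern}. There are finitely many patterns.

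For a pattern $\sigma$ and $\eps\ge0$, let $\cF_\eps(\sigma)$ be the set of all $F\ge0$ such that, for every $i\in I$,
\begin{gather}
u_i\le Q_iy_{i,\act},\qquad u_i\ge\eps y_{i,\act},\qquad v_i\le q_i+\Delta_iy_{i,\act},\qquad \ell_i\le L_i,\label{eq:m1}\\
u_i+v_i\le2Q_iy_{i,\prt},\qquad (c-\gamma)u_i+(\beta-\gamma)v_i\ge(c+\beta)\bigl(\Delta_iy_{i,\act}+(1-\alpha)q_iy_{i,\prt}\bigr),\label{eq:m2}\\
u_i\ge\theta_i(y_{i,\act}-y_{i,\lock}),\qquad v_i\ge(q_i+\eps)y_{i,\lock},\label{eq:m3}\\
v_i\ge q_i+\Delta_iy_{i,\act}-Q_i(1-y_{i,\exh}),\qquad u_i\ge Q_ix_{i,\full},\qquad \ell_i\ge L_i\sum_{j\in I}x_{i,j},\label{eq:m4}
\end{gather}
and, for every $k\ne i$,
\begin{equation}\label{eq:m5}
F_{k,i}\le Q_i\Bigl(1-\sum_{j\in I:\,b_j<b_k}x_{i,j}\Bigr),\qquad
F_{k,i}\le Q_i\Bigl(y_{k,\exh}+x_{i,\full}+\sum_{j\in I:\,b_j=b_k}x_{i,j}\Bigr).
\end{equation}
The set $\cF_\eps(\sigma)$ is a polytope, and it grows as $\eps$ decreases. We define
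\begin{equation}\label{eq:Meps}
\cM_\eps:\qquad V_\eps=\min_{\sigma,F}\{f(\sigma,F)\ :\ F\in\cF_\eps(\sigma)\},\qquad f(\sigma,F)=\sum_{i\in I}(q_i+\Delta_iy_{i,\act}-u_i).
\end{equation}
This is a MILP with $n(4+d)$ binary variables and $O(n^2)$ continuous variables and constraints. It is feasible: take $F=0$, $y=0$ and mode $\dry$ for every enterprise.

\begin{lemma}[Representation lemma]\label{lem:rep}
If $\eps>0$ and $F\in\cF_\eps(\sigma)$, then $F$ is implementable and $f(\sigma,F)=F_0(F)$. Conversely, every implementable flux belongs to $\cF_\eps(\sigma)$ for some pattern $\sigma$ and some $\eps>0$.
\end{lemma}

\begin{proof}
Let $F\in\cF_\eps(\sigma)$ with $\eps>0$. By \eqref{eq:m1}, $y_{i,\act}=1$ exactly when $i$ is active. Hence $T_i=q_i+\Delta_iy_{i,\act}$, which gives (a) and $f(\sigma,F)=F_0(F)$. Constraints \eqref{eq:m2} give (b), and \eqref{eq:m3} gives (c). By the first inequality of \eqref{eq:m4}, $y_{k,\exh}=1$ implies that $k$ is exhausted. The rest of \eqref{eq:m4}, together with \eqref{eq:m5}, then gives (d1) in mode $\full$, (d2) with $\tau=b_j$ in mode $j$, and (d3) in mode $\dry$. By Lemma \ref{lem:char}, $F$ is implementable.

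Conversely, let $F$ be implementable. Let $y_{i,\act}$, $y_{i,\prt}$, $y_{i,\lock}$ and $y_{i,\exh}$ be the indicators of $u_i>0$, of $u_i+v_i>0$, of $v_i>q_i$, and of $i$ being exhausted. Give each active enterprise a mode provided by (d), and each passive one the mode $\dry$. Choose $\eps>0$ smaller than all the positive numbers among the $u_i$ and the $v_i-q_i$. Then \eqref{eq:m1}--\eqref{eq:m5} follow from (a)--(d).
\end{proof}

\subsection{Exact solutions and main results}

In this subsection the data are rational. Multiplying all concentrations and loads by one factor, and all prices by another, changes neither the implementable fluxes nor their discharge. We may therefore assume that the numbers $a_i,b_i,M_i,c,\beta,\gamma$ and the denominator $\alpha_0$ of $\alpha$ are integers not exceeding an integer $H$. We set
\begin{equation}\label{eq:epsstar}
N=2nH^{2n+2}(5H)^{3n},\qquad \eps^*=(5H)^{-20n}.
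\end{equation}
Since $n\ge2$, we have
\begin{equation}\label{eq:epsbound}
nHN^3=8n^4H^{6n+7}(5H)^{9n}<(5H)^{15n+7}\le1/\eps^* .
\end{equation}

We call a pattern $\sigma$ \emph{viable} if $\cF_\eps(\sigma)\ne\emptyset$ for some $\eps>0$, and we write
\[
\varphi_\sigma(\eps)=\min\{f(\sigma,F):F\in\cF_\eps(\sigma)\}.
\]
The program $\cM_0$ may use patterns that are not viable, so in general it only bounds $Z$ from below. The next lemma shows that a single margin detects all viable patterns.

\begin{lemma}[Threshold lemma]\label{lem:threshold}
Let $\sigma$ be viable. There is $\lambda_\sigma\in[0,nHN]$ such that, for all $\eps\in[0,1/N]$,
\[
\cF_\eps(\sigma)\ne\emptyset\qquad\text{and}\qquad\varphi_\sigma(\eps)=\varphi_\sigma(0)+\lambda_\sigma\eps .
\]
Moreover, $\varphi_\sigma(0)$ is a fraction with denominator at most $N$.
\end{lemma}

\begin{proof}
For fixed $\sigma$, the brackets in \eqref{eq:m5} are nonnegative integers. So each of these inequalities either forces $F_{k,i}=0$ or follows from $u_i\le Q_i$. Delete the variables that are forced to vanish. The $11n$ inequalities \eqref{eq:m1}--\eqref{eq:m4} then take the form $GF-\eps e\ge h$, where $e$ is a $0$--$1$ vector with at most $2n$ nonzero entries.

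The entries of $G$ are integers of absolute value at most $H$. The variable $F_{k,i}$ occurs only in the $22$ rows of enterprises $k$ and $i$, so each column of $G$ has Euclidean norm at most $5H$. Each row is a combination of the $3n$ linear forms $u_i,v_i,\ell_i$, so $G$ has rank at most $3n$. By Hadamard's inequality, all minors of $G$ are at most $(5H)^{3n}$ in absolute value. Expanding along the last column, we see that all minors of $(G,-e)$ are at most $2n(5H)^{3n}$ in absolute value. Also, the entries of $h$ and the constant term of $f(\sigma,\cdot)$ are integer multiples of $1/D$, where
\[
D=(c-\gamma)\,\alpha_0\prod_{i\in I}b_i(b_i-a_i)\le H^{2n+2}.
\]

Consider the polytope
\[
\Pi_\sigma=\{(F,\eps)\ :\ GF-\eps e\ge h,\ F\ge0,\ 0\le\eps\le1\}.
\]
The bounds on the variables only add unit rows, which do not affect the bound on the minors. By Cramer's rule, for each vertex of $\Pi_\sigma$ there is a positive integer $\delta\le2n(5H)^{3n}$ such that all its coordinates are integer multiples of $1/(D\delta)$. Thus, at every vertex, both $\eps$ and $f(\sigma,F)$ are fractions with denominator at most $N$.

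The image of $\Pi_\sigma$ under $(F,\eps)\mapsto(\eps,f(\sigma,F))$ is a polygon, possibly degenerate, whose lower boundary is the graph of $\varphi_\sigma$. Its vertices are images of vertices of $\Pi_\sigma$, so none has its first coordinate in $(0,1/N)$. Since $\sigma$ is viable, the first coordinate ranges over an interval $[0,\bar\eps]$ with $\bar\eps>0$. It follows that $\bar\eps\ge1/N$ and that $\varphi_\sigma$ is affine on $[0,1/N]$. The point $(0,\varphi_\sigma(0))$ is a vertex of the polygon, which gives the claim on the denominator. Finally, $\varphi_\sigma$ is nondecreasing and $0\le f\le\sum_iQ_i\le nH$ on $\Pi_\sigma$. Hence the slope lies in $[0,nHN]$.
\end{proof}

We can now remove the limit. We use two fluxes that share one pattern. The first has no margin and carries the objective, while the second only certifies that the pattern is viable:
\begin{equation}\label{eq:Mstar}
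\cM^*:\qquad\min_{\sigma,F,F'}\ \{f(\sigma,F)\ :\ F\in\cF_0(\sigma),\ F'\in\cF_{\eps^*}(\sigma)\}.
\end{equation}
This MILP has $n(4+\lceil\log_2(n+2)\rceil)$ binary variables and $O(n^2)$ continuous variables and constraints. Since $\eps^*$ has $O(n\log H)$ bits, it can be written down in polynomial time.

\begin{thm}\label{thm:main}
Let $Z$ be the value of the designer's problem \eqref{eq:designer}, attained or not.
\begin{enumerate}
\item[(i)] The optimal value of $\cM^*$ is $Z$. If $(\sigma,F,F')$ solves $\cM^*$, then for every $t\in(0,1]$ the flux $(1-t)F+tF'$ is implementable, with discharge at most $Z+t\sum_iQ_i$.
\item[(ii)] There is $\lambda\ge0$ such that
\[
V_\eps=Z+\lambda\eps,\qquad\forall\eps\in(0,\eps^*].
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Lemmas \ref{lem:rep} and \ref{lem:threshold},
\begin{equation}\label{eq:Zpatterns}
Z=\min_{\sigma\text{ viable}}\ \inf_{\eps>0}\varphi_\sigma(\eps)=\min_{\sigma\text{ viable}}\varphi_\sigma(0).
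\end{equation}

(i) Since $0<\eps^*\le1/N$, the set $\cF_{\eps^*}(\sigma)$ is nonempty exactly when $\sigma$ is viable. So the value of $\cM^*$ is the right-hand side of \eqref{eq:Zpatterns}. For fixed $\sigma$, the constraints are jointly linear in $(F,\eps)$. Hence $(1-t)F+tF'\in\cF_{t\eps^*}(\sigma)$. By Lemma \ref{lem:rep}, this flux is implementable, and its discharge is $(1-t)Z+tf(\sigma,F')\le Z+t\sum_iQ_i$.

(ii) Let $\lambda$ be the least slope $\lambda_\sigma$ among the viable patterns with $\varphi_\sigma(0)=Z$, and let $0<\eps\le\eps^*$. The least value of $\varphi_\sigma(\eps)$ over these patterns is $Z+\lambda\eps$. By \eqref{eq:epsbound}, it is smaller than $Z+1/N^2$. For any other viable pattern, $\varphi_\sigma(0)$ and $Z$ are distinct fractions with denominators at most $N$. Therefore $\varphi_\sigma(\eps)\ge\varphi_\sigma(0)\ge Z+1/N^2$. We conclude that $V_\eps=Z+\lambda\eps$.
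\end{proof}

In particular, $Z=2V_{\eps^*/2}-V_{\eps^*}$. The same two values decide whether an optimal design exists.

\begin{cor}\label{cor:exist}
Problem \eqref{eq:designer} has a solution if and only if $V_{\eps^*}=V_{\eps^*/2}$. In that case, the flux of every solution of $\cM_{\eps^*}$ is an optimal design. Under free withdrawal, this is always the case.
\end{cor}

\begin{proof}
By Lemma \ref{lem:rep}, the infimum is attained if and only if $V_\eps=Z$ for all small $\eps>0$. By Theorem \ref{thm:main}(ii), this means $\lambda=0$, that is, $V_{\eps^*}=V_{\eps^*/2}$. Then $V_{\eps^*}=Z$, and Lemma \ref{lem:rep} gives the second claim.

Under free withdrawal all $y_{k,\exh}$ vanish. By \eqref{eq:m1}, \eqref{eq:m4} and \eqref{eq:m5}, every $F\in\cF_0(\sigma)$ then has $u_i=Q_i$ in mode $\full$, $u_i=L_i/b_j$ in mode $j$, and $u_i=0$ in mode $\dry$. So $f(\sigma,\cdot)$ is constant on $\cF_0(\sigma)$, and every slope $\lambda_\sigma$ is zero.
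\end{proof}

Under limited withdrawal an optimal design may fail to exist, as Section \ref{sec:nonattain} shows.

\subsection{Implementation}

The margin $\eps^*$ is far below floating-point precision, and Section \ref{sec:sensitivity} shows that an exponentially small margin can be necessary. Formula \eqref{eq:Zpatterns} also gives a procedure in which $\eps^*$ does not appear.
\begin{enumerate}
\item Solve $\cM_0$, and let $\sigma$ be the pattern found.
\item Maximize $\eps$ over $\Pi_\sigma$, which is a linear program. If the maximum is positive, stop.
\item Otherwise, exclude the binary vector $(y,\xi)$ of $\sigma$ by a linear cut and return to Step 1.
\end{enumerate}
Only non-viable patterns are excluded, so the current value never exceeds $Z$. After finitely many rounds the procedure stops at a viable pattern, and by \eqref{eq:Zpatterns} its value is $Z$.

\section{Limits of the reduction}\label{sec:limits}

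We now ask whether a polynomial-time approximation could replace the MILP, and whether the reformulation extends to larger enterprises. Both answers rely on the NP-complete problem \textsc{Partition} \cite{Karp}: given positive integers $w_1,\dots,w_r$ with even sum $2B$, decide whether some subset has sum $B$. Numbers are encoded in binary.

\subsection{Approximation of the optimal discharge}

The lower bound in part (i) below is an instance of the classical water pinch argument \cite{WS}.

\begin{thm}\label{thm:approx}
\begin{enumerate}
\item[(i)] In every park, $\max_iq_i\le Z\le\sum_iq_i$. So the zero flux is optimal within a factor $n$.
\item[(ii)] Even at the reference prices, it is NP-complete to decide whether $Z<\sum_iq_i$, and NP-hard to approximate $Z$ within a factor $n/8$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) The zero flux gives the upper bound. Let $F$ be implementable, fix $i$, and put $\psi_k=\min\{b_k,b_i\}$ and $R_j=\psi_jT_j-\sum_k\psi_kF_{k,j}$. If $b_j>b_i$, then $R_j\ge b_i(T_j-u_j)\ge0$. If $b_j\le b_i$, then $R_j\ge b_jT_j-\ell_j\ge M_j$. Therefore
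\[
M_i\le\sum_jR_j=\sum_j\psi_j(T_j-v_j)\le b_iF_0(F),
\]
that is, $F_0(F)\ge q_i$.

(ii) By \eqref{eq:Zpatterns}, a viable pattern with $\varphi_\sigma(0)<\sum_iq_i$ is a certificate, and it can be checked by linear programming. So the decision problem is in NP.

Take an instance of \textsc{Partition}. After multiplying it by $6$, we may assume that $B$ and all $w_j$ are even, and that $B\ge6$. Put $X=4B-\frac12$, $\eta=\frac1{8B}$ and $m=9(r+2)$. Consider the following $n=10(r+2)$ enterprises.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Enterprise & $b$ & $q$ & $Q$ & $\Delta$\\ \hline
item $j$, $1\le j\le r$ & $1$ & $5w_j$ & $9w_j$ & $4w_j$\\
key & $1$ & $4B-1$ & $9B$ & $5B+1$\\
head & $\eta2^{-m}$ & $X$ & $X$ & $0$\\
link $k$, $1\le k\le m$ & $\eta2^{k-m}$ & $X/2$ & $X$ & $X/2$\\ \hline
\end{tabular}
\end{center}
Since $X\ge35B/9$ and $m=9n/10$, we have
\begin{equation}\label{eq:standalone}
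\sum_iq_i>\frac{mX}2\ge\frac n8\cdot14B>14B .
\end{equation}
It therefore suffices to show that $Z=\sum_iq_i$ if there is no partition, and that $Z<14B$ if there is one.

Suppose that some $F\ne0$ is implementable. Let $J\neq\emptyset$ be the set of active enterprises, and let $W$ be the sum of $w_j$ over the active items. The head has $L=0$, so it is passive. Every other enterprise has $\Delta_i/Q_i\ge\frac49>\frac{12}{35}$, hence $\theta_i>Q_i$. By Lemma \ref{lem:char}(c), $v_i>q_i$ for all $i\in J$. Thus
\[
\sum_{i\in J}b_i\Delta_i\ \ge\ \sum_{i\in I}\ell_i\ =\ \sum_{i\in I}b_iv_i\ >\ \sum_{i\in J}b_iq_i .
\]
The number $b_i(\Delta_i-q_i)$ is $0$ for a link, $-w_j$ for item $j$, and $B+2$ for the key. So the key is active and $W<B+2$. The key sends out more than $4B-1$ units at concentration $1$, and the other active enterprises must absorb this load. The links can absorb at most $\eta X<\frac12$ in total, so $4B-1<4W+\frac12$. As $W$ and $B$ are even, we get $W=B$. Hence, if there is no partition, only $F=0$ is implementable and $Z=\sum_iq_i$.

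Conversely, let $\sum_{j\in S}w_j=B$. Send $X$ units from the head through the links $1,\dots,m$ to the key. For each $j\in S$, send $4w_j$ units from the key to item $j$, and $(5+\frac1{2B})w_j$ units back. We check the conditions of Lemma \ref{lem:char}, using \eqref{eq:refcontract} for the contracts.
\begin{itemize}
\item The head has $v=q=X$, and $21X\ge\frac74X$.
\item Each link has $u=v=Q>q$ and $\ell=L$, so (d1) holds. Its contract is $33X\ge\frac{147}8X$.
\item The key has $u=9B=Q$, so (d1) holds. It has $\ell=5B+\frac12+\eta X<L$ and $q<v=4B<Q$. Its contract is $192B\ge182B+\frac{133}4$.
\item Item $j\in S$ has one supplier and $u=\ell=L=4w_j$, so (d2) holds. It has $q<v<Q$, and its contract follows from $153w_j\ge\frac{595}4w_j$.
\end{itemize}
The flux is therefore implementable. The head buys $X$ units of freshwater, each item $j$ buys $5w_j$ whether or not $j\in S$, and the other enterprises buy none. Hence $Z\le X+10B<14B$.
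\end{proof}

\subsection{Enterprises with several processes}

We consider the following direct extension of the model. The set $I$ now indexes processes, and it is partitioned into enterprises. An enterprise chooses the inlet fluxes of all its processes, subject to the constraints of each of them, and minimizes the sum of their costs. Participation is decided for each enterprise, and its contract is the sum of the inequalities \eqref{eq:contract} over its processes. As before, the designer chooses all connections, and $Z$ is the infimum of the discharge.

\begin{thm}\label{thm:multi}
In this model, deciding whether $Z\le R$ for a given rational $R$ is coNP-hard, even with two enterprises and the reference prices. Consequently, unless $\mathrm{NP}=\mathrm{coNP}$, no polynomial-time algorithm turns every instance into a linear program in continuous and binary variables, with weak or strict inequalities, whose infimum is $Z$.
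\end{thm}

\begin{proof}
Take an instance of \textsc{Partition}, and define $\rho$ by $35\rho=13-1/B$. The first enterprise has a single process $s$. The second has a hub $h$ and $r$ items.
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
Process & $b$ & $q$ & $Q$ & $L$\\ \hline
$s$ & $1$ & $2B$ & $2B$ & $0$\\
$h$ & $2$ & $B$ & $2B$ & $2B$\\
item $j$, $1\le j\le r$ & $2/(1-\rho)$ & $\rho w_j$ & $w_j$ & $2w_j$\\ \hline
\end{tabular}
\end{center}
Process $s$ cannot receive wastewater, so $Z\ge2B$. We show that $Z=2B$ if and only if there is no partition.

Consider a flux that satisfies \eqref{eq:physical} for all $i$ and has $u_i=Q_i$ for all $i\ne s$. The hub receives $2B$ units at average concentration at most $1$, so it takes all the water of $s$ and nothing else. Each item receives water at average concentration at most $2$. Since $s$ has none left and the items have $b>2$, this water all comes from the hub. So the only such flux is $F^*$, whose nonzero entries are $F^*_{s,h}=2B$ and $F^*_{h,j}=w_j$.

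Suppose that the second enterprise buys $z$ units of freshwater, takes $g_{\rm ext}$ units from $s$, and has total internal flux $g_{\rm int}$. It then discharges $z+g_{\rm ext}$ units, so its cost is
\[
35z+23g_{\rm ext}+2g_{\rm int}.
\]
At $F^*$ this equals $50B$, while its stand-alone cost is $61B-2$. The first enterprise pays $28B$ instead of $70B$. Both contracts therefore hold at $F^*$.

Now consider the responses of the second enterprise when $E$ is the support of $F^*$. If the hub stays active, its inlet contributes $35(2B-g_{\rm ext})+23g_{\rm ext}\ge46B$ to the cost. Item $j$ contributes $35z_j+2u_j\ge2w_j$, whether it is active or not. So the cost is at least $50B$. If the hub is passive, let $W$ be the sum of $w_j$ over the active items. Then
\[
g_{\rm ext}=0,\qquad g_{\rm int}\le\min\{B,W\},\qquad z=B+W-g_{\rm int}+\rho(2B-W),
\]
and the cost is at least
\[
\Psi(W)=35B+35W-33\min\{B,W\}+35\rho(2B-W).
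\]
We have $\Psi(B)=50B-1$. The slope of $\Psi$ is at most $-10$ to the left of $B$ and at least $22$ to its right. Hence $\Psi(W)>50B$ for every integer $W\ne B$. If there is no partition, $F^*$ is thus implementable, and $Z=2B$.

Suppose instead that $\sum_{j\in S}w_j=B$. On any network containing all connections $(h,j)$, the second enterprise can choose $F_{h,j}=w_j$ for $j\in S$ and set all other fluxes to zero. This response is feasible and costs $50B-1$. Assume that $Z=2B$, and take implementable fluxes $F^\nu$ with $F_0(F^\nu)\to2B$. The freshwater of each process $i\ne s$ tends to $0$. So these processes are eventually active, and $u_i\to Q_i$. The sequence is bounded and its only possible limit point is $F^*$, so $F^\nu\to F^*$. For large $\nu$, the network therefore contains all connections $(h,j)$, and the second enterprise pays more than $50B-1$. This contradicts the equilibrium property, so $Z>2B$.

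For the last statement, suppose that such an algorithm exists. Then $Z\le R$ holds exactly if, for some value of the binary variables, the remaining linear system is feasible and has infimum at most $R$. Feasibility is checked by maximizing a common slack in the strict inequalities. The infimum is then found by making them weak. Both steps are linear programs. So a coNP-hard problem would belong to NP, which gives $\mathrm{NP}=\mathrm{coNP}$.
\end{proof}

\section{Numerical examples}\label{sec:examples}

All examples use the reference prices, and all values are derived exactly, without a solver.

\subsection{Comparison with the earlier reduction}\label{sec:counter}

Consider the following park, whose stand-alone discharge is $40$.
\begin{center}
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
Enterprise $i$ & $a_i$ & $b_i$ & $M_i$ & $q_i$ & $Q_i$ & $L_i$\\ \hline
1 & 0 & 50 & 350 & 7 & 7 & 0\\
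2 & 0 & 100 & 2400 & 24 & 24 & 0\\
3 & 50 & 500 & 4500 & 9 & 10 & 500\\ \hline
\end{tabular}
\end{center}
Only enterprise 3 can receive wastewater. A flux is thus a pair $(F_{1,3},F_{2,3})$, and a nonzero flux has discharge $41-F_{1,3}-F_{2,3}$. Conditions (a) and (b) imply
\[
F_{1,3}\le7,\qquad F_{1,3}+2F_{2,3}\le10,\qquad F_{2,3}=0\ \text{ or }\ F_{2,3}\ge2,
\]
where the last condition is the contract of enterprise 2. Under these constraints, the unique maximizer of $F_{1,3}+F_{2,3}$ is $(6,2)$, and it satisfies (a), (b) and (c). The big-M constant of \cite{ACS} equals $80$ here and does not exclude this point. Hence, for $0<\eps\le1$, the only optimal flux of $\cA_\eps$ is $(6,2)$, with value $33$.

This flux is not an equilibrium for any network, under either rule. Enterprise 3 can switch to $(7,\frac32)$, which keeps its inlet load, uses only available water, and lowers its cost. The proof of \cite[Theorem 4]{ACS} takes such a deviation to remain feasible for $\cA_\eps$. Here it does not, because it breaks the contract of enterprise 2.

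Lemma \ref{lem:char} gives the true value. Case (d1) is impossible, since $u_3\le8.5<Q_3$. If both fluxes are positive, then $F_{1,3}\le6$. The cleaner supplier is then not exhausted, so (d2) and (d3) fail too. With a single supplier, (d) leaves only $(0,5)$ and, under limited withdrawal, $(7,0)$. Both satisfy (a), (b) and (c). Therefore
\[
Z=36\ \text{ under free withdrawal},\qquad Z=34\ \text{ under limited withdrawal}.
\]
So Theorems 4 and 5 and Corollary 6 of \cite{ACS} do not hold as stated.

The error can amount to the whole predicted saving. Replace the data of enterprise 3 by $(a_3,b_3,M_3)=(40,250,2625)$, so that $q_3=10.5$, $Q_3=12.5$ and $L_3=500$. Its contract now reads $12u_3\ge88.375$, which allows $(6,2)$ but excludes $(0,5)$ and $(7,0)$. Then $\cA_\eps$ has value $35.5$, while only the zero flux is implementable and $Z=41.5$.

Lemma \ref{lem:char} can also be applied to the fluxes reported in \cite{ACS} for a park of 15 enterprises. There, enterprise 3 buys freshwater and has suppliers of different concentrations, so (d) fails under free withdrawal. Under limited withdrawal that design satisfies (d) to the printed precision: enterprises 4, 7, 9 and 15 satisfy (d1), and enterprises 3, 8, 12 and 14 satisfy (d2).

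\subsection{Sensitivity with respect to the margin $\eps$}\label{sec:sensitivity}

The next family shows that the threshold must be exponentially small, even when all data are small integers.

\begin{prop}\label{prop:sharp}
For every $n\ge4$ there are a park with $n$ enterprises and integer data bounded by $H=O(n\log n)$, and a number $P=H^{(1+o(1))n}$, such that $V_\eps\ge\frac32Z$ for all $\eps>1/P$, and $V_\eps=Z$ for all small $\eps>0$.
\end{prop}

\begin{proof}
Let $m=n-2$, let $p_1<\dots<p_m$ be the first $m$ primes larger than $3$, and let $P$ be their product. Choose $M_j\in\{1,\dots,p_j-1\}$ with $M_jP/p_j\equiv1\pmod{p_j}$. Then $\sum_jM_jP/p_j\equiv1\pmod P$, so
\[
\sum_{j=1}^m\frac{M_j}{p_j}=X+\frac1P\qquad\text{for an integer $X$ with }1\le X<m .
\]
The park consists of a source with $(a,b,M)=(0,1,2X)$, a hub with $(a,b,M)=(1,2,2X)$, and $m$ receivers with $(a,b,M)=(2,2+p_j,M_j)$. We can take $H=\max\{22,p_m+2\}$. The estimates for $H$ and $P$ follow from the prime number theorem.

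The source is always passive and buys $2X$ units of freshwater. Let it send them to the hub, and let the hub send $Q_j=M_j/p_j$ units to each receiver $j$. Then (a) holds, and all active enterprises satisfy (d1). The hub has $q=X<v$, and its contract follows from $45X\ge\frac{147}4X$. Each receiver has $\Delta_j\le\frac27Q_j$. This gives $\theta_j<Q_j$ and $35\Delta_j+\frac74q_j\le\frac{45}4Q_j<12Q_j$. The contract of the source also holds. So this flux is implementable, and only the source buys freshwater. Hence $Z=2X$ is attained, and $V_\eps=Z$ for small $\eps>0$.

Now let $\eps>1/P$. The hub can send at most $\sum_jQ_j<X+\eps$, so it has $y_{\lock}=0$ in $\cM_\eps$. Since it has $\theta=\frac{35}{12}X>Q$, constraint \eqref{eq:m3} forces it to be passive. It then buys $X$ units of freshwater, and $V_\eps\ge3X$.
\end{proof}

For $n=8$, the primes are $5,7,11,13,17,19$ and the loads $M_j$ are $2,1,9,4,11,13$. This gives $X=3$ and $P=1\,616\,615$. All data are at most $22$. Yet the margin $\eps=10^{-6}$ used in \cite{ACS} yields, in exact arithmetic, a discharge of at least $9$, whereas $Z=6$.

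\subsection{A park without an optimal design}\label{sec:nonattain}

Consider the following park under limited withdrawal.
\begin{center}
\begin{tabular}{|c|c|c|c||c|c|c|c|}
\hline
Enterprise $i$ & $a_i$ & $b_i$ & $M_i$ & $q_i$ & $Q_i$ & $L_i$ & $\theta_i$\\ \hline
1 & 0 & 1 & 24 & 24 & 24 & 0 & 0\\
2 & 4 & 8 & 24 & 3 & 6 & 24 & $35/4$\\
3 & 1 & 6 & 240 & 40 & 48 & 48 & $70/3$\\ \hline
\end{tabular}
\end{center}
For $0<t\le\frac1{10}$, let
\[
F_{1,2}=24t,\qquad F_{1,3}=24-24t,\qquad F_{2,3}=3+3t,\qquad F_{3,2}=4-4t .
\]
Condition (a) holds, enterprise 1 is exhausted, and enterprises 2 and 3 satisfy (d2). Condition (c) holds because $v_2>3$ and $u_3\ge24.9$. The left-hand sides of \eqref{eq:refcontract} are at least $504$, $111$ and $374$, and the right-hand sides are $42$, $110.25$ and $350$. So this flux is implementable, and its discharge is $47+t$.

No implementable flux has discharge $47$ or less. If enterprise 2 is passive, then either $F=0$ and the discharge is $67$, or the discharge is $75-u_3\ge48$. If enterprise 2 is active, then $v_2>3$ because $\theta_2>Q_2$, and so enterprise 3 is active too. Adding their load constraints gives $v_1+8v_2+6v_3\le72$. Hence
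\[
6(v_1+v_2+v_3)\le72+5v_1-2v_2<186,
\]
and the discharge $78-(v_1+v_2+v_3)$ exceeds $47$. Thus $Z=47$, and this value is not attained. By Theorem \ref{thm:main}, it is nevertheless the optimal value of $\cM^*$.

\section{Conclusion and perspectives}\label{sec:conclusion}

A design for the control-input model must be stable against changes in the inlet mixture, as well as against a return to freshwater. Once this condition is included, the optimal discharge is the value of one MILP of polynomial size, and a finite test decides whether an optimal design exists. The margin that this requires is explicit, and its exponent has the right order. Under the usual complexity assumptions, no polynomial-time algorithm improves the worst-case ratio of the stand-alone configuration by more than a constant factor, and the reformulation does not extend to enterprises with arbitrarily many processes.

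Some questions remain. Theorem \ref{thm:multi} does not rule out a compact formulation when each enterprise has a bounded number of processes. Regeneration units, also mentioned in \cite{ACS}, are not treated here. Finally, we have not tested the formulation on large parks, and we do not know whether $O(n)$ binary variables would suffice.

\end{document}
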